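\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\range}{range}
\def\b{{\bf b}}
\def\c{{\bf c}}
\def\g{{\bf g}}
\def\r{{\bf r}}
\def\s{{\bf s}}
\def\u{{\bf u}}
\def\v{{\bf v}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\title{A simpler quantum-inspired algorithm for solving linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Shao and Montanaro [arXiv:2103.10309]: from sampling and query access to $A$ and query access to $\b$, one can obtain sampling and query access to an $\epsilon$-approximate solution of $A\x=\b$ in time $\tO(\kappa_F^4\kappa^2/\epsilon^2)$, where $\kappa_F=\|A\|_F\|A^+\|$ and $\kappa=\|A\|\|A^+\|$. We draw the rows once and iterate only over columns. The analysis then reduces to one scalar recursion, and the estimate needed for rejection sampling takes one line. For consistent systems the proof gives the better bound $\tO(\kappa_F^4/\epsilon^2)$. For inconsistent systems it gives the original bound whenever the relative residual is bounded away from $1$. We show that the original statement is false without such a restriction, and that our bound for large residuals is optimal up to logarithmic factors.
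\end{abstract}

\section{Introduction}

Quantum linear solvers prepare a state proportional to the solution $\x_*=A^+\b$ of a linear system. For a consistent system stored in QRAM, this takes time $\tO(\kappa_F)$ \cite{CGJ}. Following Tang \cite{Tang}, one compares such solvers with classical algorithms that may sample rows and entries of $A$ according to their squared magnitudes. This input model is denoted $SQ(A)$, and access to the entries of $\b$ is denoted $Q(\b)$. The classical algorithm must return $SQ(\x)$ for some $\x$ with $\|\x-\x_*\|\le\epsilon\|\x_*\|$.

Gily\'en, Song and Tang \cite{GST} solved this problem by stochastic gradient descent. Shao and Montanaro \cite[Theorem 13]{SM} used the Kaczmarz method with averaging and stated the complexity
\begin{equation}\label{eq:SM}
\tO\left(\frac{\kappa_F^4\kappa^2}{\epsilon^2}+\alpha\kappa_F^2\kappa^6\right),
\qquad \alpha=\frac{\eta}{1-\eta^2},\quad \eta=\frac{\|A\x_*-\b\|}{\|\b\|},
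\end{equation}
for building and using $SQ(\x)$, with success probability $0.99$.

The simplest analysis that we know of is that of Chen, Kim, Ray, Chakrabarti, Herman and Kumar \cite{Chen}, who report that they could not verify several steps of \cite{SM}. For real consistent systems they recover the construction time in (\ref{eq:SM}), but each sample from the solution costs $\tO(\kappa_F^4\kappa^6)$. Both \cite{SM} and \cite{Chen} sample according to the column norms of $A$, which $SQ(A)$ as defined in \cite{SM} does not let one query.

\subsection{Main results}

Using only $SQ(A)$ and $Q(\b)$, we solve the problem in time
\begin{equation}\label{eq:ours}
\tO\left(\frac{\kappa_F^4(1+\alpha\kappa^2)}{\epsilon^2}\right);
\end{equation}
see Theorem \ref{thm:main}. Table \ref{tab} compares the consistent case $\alpha=0$ with earlier work.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
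\begin{tabular}{|c|c|c|c|}
\hline
Construction & One sample & Reference & Further assumptions\\ \hline
$\tO(\kappa_F^6\kappa^2/\epsilon^4)$ & $\tO(\kappa_F^6\kappa^6/\epsilon^4)$ & \cite{GST} & \\
$\tO(\kappa_F^4\kappa^2/\epsilon^2)$ & $\tO(\kappa_F^4\kappa^2)$ & \cite{SM} & column norms\\
$\tO(\kappa_F^4\kappa^2/\epsilon^2)$ & $\tO(\kappa_F^4\kappa^6)$ & \cite{Chen} & column norms, real entries\\
$\tO(\kappa_F^4/\epsilon^2)$ & $\tO(\kappa_F^4)$ & Theorem \ref{thm:consistent} & \\ \hline
\end{tabular}
\caption{Costs of quantum-inspired solvers on consistent systems.}
\label{tab}
\end{table}

\begin{itemize}
\item When $\alpha=O(1)$, that is, when $\eta$ is bounded away from $1$, the bound (\ref{eq:ours}) implies (\ref{eq:SM}). For consistent systems it saves a factor $\kappa^2$.

\item When $\alpha$ is unrestricted, we do not prove (\ref{eq:SM}), because it is false. There are systems with $\kappa_F=O(1)$ and $\alpha=\Theta(\epsilon^{-2})$ that require $\Omega(\epsilon^{-4})$ queries, whereas (\ref{eq:SM}) gives $\tO(\epsilon^{-2})$. More generally, Appendix \ref{app} shows that (\ref{eq:ours}) is optimal up to logarithms for all $\alpha\ge1$ and $\epsilon\le1/200$. So for $\epsilon\le1/200$, our bound implies (\ref{eq:SM}) in every parameter range where (\ref{eq:SM}) is true. The proof of (\ref{eq:ours}) does not use the appendix.
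\end{itemize}

\subsection{Summary of the techniques}

The algorithms of \cite{GST,SM,Chen} draw new rows and new columns at each step. Their analyses must therefore control a nested row-and-column estimator. They must also follow the growing coefficient vector $\y$ through the iteration, to rule out heavy cancellation in $\x=A^\dag\y$. This second task occupies two appendices of \cite{SM}, and three lemmas and a theorem of \cite{Chen}.

We avoid both tasks by fixing the rows in advance. A sample of $R=\tO(\kappa_F^2)$ normalized rows forms a matrix $W$ that has the same row space as $A$ and no nonzero singular value below $1/2$. We look for $\x=W^\dag\y$, reading one random column of $W$ per step. The vector $\y$ never leaves the range of $W$, so $\|\y\|\le2\|\x\|$ holds automatically, and this is all that rejection sampling needs. An inconsistent system is first reduced to a consistent one.

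The individual tools have precedents. Sampling rows and then columns of the sample goes back to Frieze, Kannan and Vempala \cite{FKV}. Chepurko et al.\ \cite{CCHLW} applied it to regression through subspace embeddings, with cost proportional to $\epsilon^{-4}$. As in \cite{GST}, our iteration samples the matrix term of the gradient and keeps the right-hand side fixed. Other sources are credited where they are used. The proof of (\ref{eq:ours}) imports none of these results.

{\bf Notation.} Throughout, $A\in\mathbb{C}^{m\times n}$, $\x_*=A^+\b\ne0$ and $0<\epsilon<1$. We write $M^\dag$, $M^+$, $M_{i*}$ and $M_{*j}$ for the adjoint, the pseudoinverse, the $i$-th row and the $j$-th column of $M$. The spectral and Frobenius norms are $\|M\|$ and $\|M\|_F$, and $\tO$ suppresses logarithmic factors. We often use that $\|\v\|\le\|M^+\|\|M^\dag\v\|$ for $\v\in\range(M)$.

\section{Random Kaczmarz projections}

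\begin{defn}[Random columns and row samples]
A random column of a matrix $M\neq0$ is the unit vector $\u=M_{*j}/\|M_{*j}\|$, where $j$ is drawn with probability $\|M_{*j}\|^2/\|M\|_F^2$. Thus
\begin{equation}\label{eq:moment}
\E[\u\u^\dag]=MM^\dag/\|M\|_F^2 .
\end{equation}
A row sample of $(A,\b)$ of size $R$ is the pair $(W,\c)$ with
\[
W_{t*}=A_{i_t*}/\|A_{i_t*}\|,\qquad c_t=b_{i_t}/\|A_{i_t*}\|\qquad(t=1,\dots,R),
\]
where the $i_t$ are independent and $\Pr[i_t=i]=\|A_{i*}\|^2/\|A\|_F^2$.
\end{defn}

We start with the estimate of Strohmer and Vershynin \cite{SV}.

\begin{lem}\label{lem:kaczmarz}
Suppose $\|M\|_F^2\|M^+\|^2\le K$. Let $\u_1,\dots,\u_L$ be independent random columns of $M$, and let $P=(I-\u_L\u_L^\dag)\cdots(I-\u_1\u_1^\dag)$. Then $\E\|P\v\|^2\le e^{-L/K}\|\v\|^2$ for every $\v\in\range(M)$.
\end{lem}

\begin{proof}
One projection keeps $\v$ in $\range(M)$ and lowers $\|\v\|^2$ by $|\u^\dag\v|^2$. By (\ref{eq:moment}), the expected decrease is $\|M^\dag\v\|^2/\|M\|_F^2\ge\|\v\|^2/K$. Apply this $L$ times.
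\end{proof}

Call a row sample \emph{good} if $\|W\v\|\ge\|\v\|/2$ for all $\v\in\range(A^\dag)$. The rows of $W$ are multiples of rows of $A$, so a good sample satisfies
\[
\range(W^\dag)=\range(A^\dag),\qquad \|W^+\|\le2 .
\]

\begin{lem}\label{lem:good}
A row sample of size $R=\lceil\kappa_F^2\ln(4000\kappa_F^2)\rceil$ is good with probability at least $0.999$.
\end{lem}

\begin{proof}
The columns $\u_1,\dots,\u_R$ of $W^\dag$ are independent random columns of $A^\dag$. Form $P$ from them as in Lemma \ref{lem:kaczmarz}, and let $\Pi$ be the orthogonal projector onto $\range(A^\dag)$. This space has dimension at most $\kappa_F^2$. Summing Lemma \ref{lem:kaczmarz} over an orthonormal basis of it gives $\E\|P\Pi\|_F^2\le1/4000$. By Markov's inequality, $\|P\Pi\|\le1/2$ with probability at least $0.999$.

Suppose this happens, and take $\v\in\range(A^\dag)$. As we apply the factors of $P$ to $\v$, the $t$-th factor subtracts some multiple $z_t\u_t$ and lowers the squared norm by $|z_t|^2$. Hence $\v-P\v=W^\dag\z$ with $\|\z\|\le\|\v\|$, and
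\[
\tfrac12\|\v\|^2\le|\v^\dag(\v-P\v)|=|(W\v)^\dag\z|\le\|W\v\|\,\|\v\|.\qedhere
\]
\end{proof}

Statements of this kind are usually deduced from matrix Chernoff bounds \cite{Tropp}. The second paragraph above is a form of Gao's quantum union bound \cite{Gao}, argued in the manner of O'Donnell and Venkateswaran \cite{OV}.

\section{Preliminaries on sampling and query access}

\begin{defn}[Access model \cite{SM}]
For a vector $\v$, access $Q(\v)$ returns any requested entry. Access $SQ(\v)$ also returns $\|\v\|$ and independent indices $j$ drawn with probability $|v_j|^2/\|\v\|^2$. Access $SQ(A)$ consists of $SQ$ access to each row of $A$ and to the vector of row norms.
\end{defn}

We count arithmetic operations and calls to $SQ(A)$ and $Q(\b)$. In the notation of \cite{SM}, all costs are thus to be multiplied by ${\bf sq}(A)+{\bf q}(\b)$. As in that paper, the norm of the output vector is estimated to relative error $\epsilon$. To set its parameters, the algorithm is given $\|A\|$, $\|A^+\|$ and $\alpha$ up to constant factors. The proofs remain valid with any upper bounds in their place.

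If $W$ is a row sample of size $R$, then \emph{a random column of $W$ costs $O(R)$}. Indeed, choose a row of $W$ uniformly, sample $j$ from that row, and read the $R$ entries of $W_{*j}$. The index $j$ has probability $\|W_{*j}\|^2/R$, and $\|W\|_F^2=R$.

The next lemma is Tang's rejection sampler \cite{Tang}, specialized to a good sample.

\begin{lem}\label{lem:access}
Let $W$ be a good sample of size $R$, let $0\ne\y\in\range(W)$ be given, and put $\x=W^\dag\y$. Then we have $SQ(\x)$. An entry costs $O(R)$, an exact sample costs $O(R^2)$ in expectation, and estimating $\|\x\|$ to relative error $\epsilon$ with failure probability $\delta$ costs $O(R^2\epsilon^{-2}\log(2/\delta))$.
\end{lem}

\begin{proof}
The entries are $x_j=W_{*j}^\dag\y$. To sample, draw a random column $\u$ of $W$ and accept its index with probability $|\u^\dag\y|^2/\|\y\|^2$. One trial outputs $j$ with probability $|x_j|^2/(R\|\y\|^2)$, so an accepted index has the right distribution. Since $\|\y\|\le2\|\x\|$, a trial succeeds with probability
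\[
p=\frac{\|\x\|^2}{R\|\y\|^2}\ge\frac1{4R}.
\]
By Chebyshev's inequality, $O(R/\epsilon^2)$ trials estimate $p$, and hence $\|\x\|$, to relative error $\epsilon$ with probability $3/4$. Take the median of $O(\log(2/\delta))$ such estimates.
\end{proof}

\section{The algorithm and its analysis}

\subsection{Solving consistent linear systems}

Suppose $A\x_*=\b$, and fix a good sample $(W,\c)$ of size $R$. Then $W\x_*=\c$, and $\x_*=W^\dag\y_*$ for some $\y_*\in\range(W)$. So $\y_*$ solves
\[
G\y_*=\c/R,\qquad\text{where } G=WW^\dag/R .
\]
By (\ref{eq:moment}), $G=\E[\u\u^\dag]$ for a random column $\u$ of $W$. This suggests the stochastic gradient iteration
\begin{equation}\label{eq:iteration}
\y_0=0,\qquad \y_{k+1}=\y_k+\gamma\,\big(\c/R-\u_k\u_k^\dag\y_k\big),
\end{equation}
where the $\u_k$ are independent random columns of $W$. Each step costs $O(R)$, and every $\y_k$ lies in $\range(W)$. We stop at a random time in the second half of the run, a standard device in stochastic optimization (compare \cite{GL,RSS}).

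\begin{prop}\label{prop:convergence}
Let $0<\gamma\le1/4$ and $N=\lceil(8R/\gamma)\ln(1/\gamma)\rceil$. If $T$ is chosen independently and uniformly from $\{N,\dots,2N-1\}$, then $\E\|W^\dag\y_T-\x_*\|^2\le9\gamma\|\x_*\|^2$.
\end{prop}

\begin{proof}
Scale so that $\|\x_*\|=1$. Put $\z_k=\y_k-\y_*$, $D_k=\E\|\z_k\|^2$ and $\Delta_k=\E\|W^\dag\z_k\|^2$. Since $\z_k\in\range(W)$, we have $D_k\le4\Delta_k$, and in particular $D_0\le4$. By (\ref{eq:iteration}),
\[
\z_{k+1}=(I-\gamma G)\z_k+\gamma\,(G-\u_k\u_k^\dag)\y_k .
\]
As $0\preceq G\preceq I$, we have $(I-\gamma G)^2\preceq I-\gamma G$. So the first term has squared norm at most $\|\z_k\|^2-\frac\gamma R\|W^\dag\z_k\|^2$. Given $\y_k$, the second term has mean zero, and its second moment is at most
\[
\gamma^2\,\E\|\u_k\u_k^\dag\y_k\|^2=\frac{\gamma^2}{R}\|W^\dag\y_k\|^2\le\frac{2\gamma^2}{R}\big(\|W^\dag\z_k\|^2+1\big).
\]
Adding the two bounds and using $\gamma\le1/4$, we obtain
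\begin{equation}\label{eq:recursion}
D_{k+1}\le D_k-\frac{\gamma}{2R}(\Delta_k-4\gamma).
\end{equation}

We use (\ref{eq:recursion}) twice. Substituting $\Delta_k\ge D_k/4$ gives $D_{k+1}-16\gamma\le(1-\frac\gamma{8R})(D_k-16\gamma)$, so $D_N\le16\gamma+4e^{-\gamma N/(8R)}\le20\gamma$. Summing (\ref{eq:recursion}) over $N\le k<2N$ then gives
\[
\frac1N\sum_{k=N}^{2N-1}\Delta_k\le4\gamma+\frac{2R}{\gamma N}D_N\le4\gamma+\frac{D_N}4\le9\gamma.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:consistent}
Suppose $A\x=\b$ is consistent. From $SQ(A)$ and $Q(\b)$, in time $\tO(\kappa_F^4/\epsilon^2)$ and with probability at least $0.998$, we can construct $SQ(\x)$ for a vector with $\|\x-\x_*\|\le\epsilon\|\x_*\|$. This vector is a combination of $\tO(\kappa_F^2)$ columns of $A^\dag$. An entry costs $\tO(\kappa_F^2)$, a sample costs $\tO(\kappa_F^4)$ in expectation, and a norm estimate costs $\tO(\kappa_F^4/\epsilon^2)$.
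\end{thm}

\begin{proof}
Draw the row sample of Lemma \ref{lem:good}. Run (\ref{eq:iteration}) with $\gamma=\epsilon^2/9000$ up to the time $T$ of Proposition \ref{prop:convergence}, and let $\x=W^\dag\y_T$. This costs $O(NR)=\tO(\kappa_F^4/\epsilon^2)$. The sample fails to be good with probability at most $0.001$. If it is good, Markov's inequality shows that the error exceeds $\epsilon\|\x_*\|$ with probability at most $0.001$. Lemma \ref{lem:access} provides $SQ(\x)$.
\end{proof}

\subsection{Solving least squares problems}

For general $\b$ we first shorten the system by row sampling, as in \cite{DMM}. Its columns can then be read in full, and we make it consistent with the column projections of Zouzias and Freris \cite{ZF}. The two lemmas of Section 2 cover both steps.

\begin{thm}\label{thm:main}
For arbitrary $\b$ with $\x_*=A^+\b\ne0$, the conclusions of Theorem \ref{thm:consistent} hold with probability at least $0.99$ and construction time $\tO(\kappa_F^4(1+\alpha\kappa^2)/\epsilon^2)$.
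\end{thm}

\begin{proof}
Take $R$ from Lemma \ref{lem:good}, and set
\[
\ell=1+\left\lfloor\frac{2^{20}R\,\alpha\kappa^2}{\kappa_F^2\,\epsilon^2}\right\rfloor,
\qquad L=\left\lceil8R\ln\frac{2^{17}R}{\epsilon^2}\right\rceil .
\]

\emph{Step 1: shortening the system.} Let $(V,\c)$ be a row sample of size $\ell R$, viewed as $\ell$ samples of size $R$. By Lemma \ref{lem:good} and Markov's inequality, at least half of these are good, with probability at least $0.998$. In that case
\[
\range(V^\dag)=\range(A^\dag),\qquad\|V^+\|^2\le8/\ell,\qquad\|V\|_F^2\|V^+\|^2\le8R,
\]
and $\x'=V^+\c$ satisfies $\x'-\x_*=(V^\dag V)^+\g$, where $\g=V^\dag(\c-V\x_*)$.

Let $\r=\b-A\x_*$. Then $A^\dag\r=0$ and $\|\r\|^2=\eta\alpha\|A\x_*\|^2\le\alpha\|A\|^2\|\x_*\|^2$. Without any conditioning, $\g$ is a sum of $\ell R$ independent copies of $r_iA_{i*}^\dag/\|A_{i*}\|^2$, each with mean $A^\dag\r/\|A\|_F^2=0$. Therefore
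\[
\E\|\g\|^2\le\ell R\,\frac{\|\r\|^2}{\|A\|_F^2}\le\ell R\,\frac{\alpha\kappa^2}{\kappa_F^2}\|\x_*\|^2\le2^{-20}\ell^2\epsilon^2\|\x_*\|^2 .
\]
So $\|\g\|\le\ell\epsilon\|\x_*\|/32$ except with probability $2^{-10}$. On both events, $\|\x'-\x_*\|\le\frac8\ell\|\g\|\le\frac\epsilon4\|\x_*\|$. Fix such a sample.

\emph{Step 2: making it consistent.} Form $P$ as in Lemma \ref{lem:kaczmarz} from $L$ random columns of $V$. Compute $\c'=\c-P\c$, applying one projection at a time, at total cost $O(L\ell R)$. The vector $\c-V\x'$ is orthogonal to every column of $V$, so $P$ fixes it. Hence $\c'=V\x'-PV\x'$, which lies in $\range(V)$. The solution $\x''=V^+\c'=\x'-V^+PV\x'$ satisfies
\[
\E\|\x''-\x'\|^2\le\|V^+\|^2e^{-L/(8R)}\|V\x'\|^2\le8R\,e^{-L/(8R)}\|\x'\|^2\le2^{-14}\epsilon^2\|\x'\|^2 .
\]
Thus $\|\x''-\x'\|\le\frac\epsilon4\|\x'\|$ except with probability $2^{-10}$.

\emph{Step 3: solving it.} The rows of $V$ are normalized rows of $A$, so we have $SQ(V)$, and $\c'$ is stored explicitly. Apply Theorem \ref{thm:consistent} to $V\x=\c'$, with accuracy $\epsilon/4$ and with the bound $8R$ in place of $\kappa_F^2$. With probability at least $0.998$ it returns $SQ(\x)$ with $\|\x-\x''\|\le\frac\epsilon4\|\x''\|$.

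The failure probabilities sum to less than $0.01$, and the relative errors combine to at most $(1+\epsilon/4)^3-1\le\epsilon$. The total cost is $O(L\ell R)+\tO(R^2/\epsilon^2)$, which is (\ref{eq:ours}).
\end{proof}

\section{Outlook}

At constant $\kappa$ and small constant $\epsilon$, the fourth power of $\kappa_F$ is necessary even for consistent systems, up to a logarithm \cite{CHKO}. Appendix \ref{app} determines the joint dependence on all parameters when $\alpha\ge1$. We do not know whether the product $\kappa_F^4/\epsilon^2$ in Theorem \ref{thm:consistent} is necessary for consistent systems.

\appendix

\section{A lower bound for large residuals}\label{app}

This appendix shows that the residual term in (\ref{eq:SM}) has to be changed. The argument is Assouad's method \cite{Tsybakov}. As in the lower bound of Chakrabarti et al.\ \cite{CHKO}, the matrix has a block of unknown signs coupled to a Hadamard block.

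\begin{prop}\label{prop:lower}
Let $d$ be a power of two, $1\le\lambda\le\sqrt d$, $0<\tau\le1$ and $\epsilon\le1/200$. There is a family of systems, of dimensions polynomial in $d/(\tau\epsilon)$, with $\kappa_F^2=\Theta(d)$, $\kappa=\Theta(\lambda)$ and $\alpha=\Theta(\tau^{-2})$, for which the following holds. Suppose that on each member an algorithm returns, with probability at least $0.99$, access $Q(\x)$ with $\|\x-\x_*\|\le\epsilon\|\x_*\|$. Then the construction and one entry query together make $\Omega(\alpha\kappa_F^4\kappa^2/\epsilon^2)$ calls to $SQ(A)$ and $Q(\b)$ in the worst case.
\end{prop}

\begin{proof}
\emph{The family.} Put $\theta=20\epsilon\tau/\lambda$, so that $\theta\le\tau/(10\lambda)\le1/10$. Let $H$ be the $d\times d$ Hadamard matrix with entries $\pm1/\sqrt d$ and $H=H^\dag=H^{-1}$. Choose $\s\in\{\pm1\}^d$ uniformly and let $\mu=\theta H\s/\sqrt d$, a vector of norm $\theta$. Let $B$ be an $h\times d$ matrix of independent signs with $\E B_{il}=\mu_l$, and let ${\bf 1}$ be the all-ones vector. Define
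\[
A=\begin{pmatrix}\lambda&0&0\\0&B/\sqrt h&0\\0&H&-I\end{pmatrix},
\qquad
\b=\begin{pmatrix}\tau\\ {\bf 1}/\sqrt h\\0\end{pmatrix}.
\]
Write $S=B^\dag B/h$ and $\g=B^\dag{\bf 1}/h$. For fixed $\s$ we have $\E S=I+\mu\mu^\dag-{\rm diag}(\mu_l^2)$, so $\|\E S-I\|\le\theta^2\le0.01$. Also $\E\|S-\E S\|_F^2\le d^2/h$ and $\E\|\g-\mu\|^2\le d/h$. Take $h=\lceil2\cdot10^6d^2/\theta^2\rceil$. By Markov's inequality, with probability at least $0.99$,
\begin{equation}\label{eq:family}
\|S-I\|\le0.02,\qquad\|\g-\mu\|\le0.01\,\theta .
\end{equation}
The family consists of the systems that satisfy (\ref{eq:family}).

For these systems, $\x_*=(\tau/\lambda,\,\v,\,H\v)$, where $\v=S^{-1}\g$ satisfies $\|\v-\mu\|\le\theta/10$. The lower right part of $A$ is the product of ${\rm diag}(B/\sqrt h,I)$ and $\left(\begin{smallmatrix}I&0\\H&-I\end{smallmatrix}\right)$. The second factor is its own inverse and has norm at most $2$, so all singular values of the product are $\Theta(1)$. Since $\|A\|_F^2=\lambda^2+3d$, this gives $\kappa=\Theta(\lambda)$ and $\kappa_F^2=\Theta(d)$. Moreover $\|\b\|^2=1+\tau^2$ and $\tau^2\le\|A\x_*\|^2\le\tau^2+2\theta^2$. Hence $\alpha=\|A\x_*-\b\|\|\b\|/\|A\x_*\|^2=\Theta(\tau^{-2})$.

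\emph{A solution reveals most signs.} We have $\|\x_*\|\le2\tau/\lambda$, so the permitted error is at most $\theta/10$. The last block $\z$ of a correct output therefore lies within $\theta/5$ of $H\mu=\theta\s/\sqrt d$. Each $j$ with ${\rm sign}({\rm Re}\,z_j)\ne s_j$ contributes at least $\theta^2/d$ to the squared distance, so there are at most $d/25$ such indices. For uniformly random $j$, one entry query thus reveals $s_j$ with probability at least $1-0.01-0.01-0.04=0.94$.

\emph{One sign is expensive.} Suppose this takes at most $q$ calls on the family, and stop the algorithm after $q$ calls on all other inputs. Neither $\b$ nor the magnitudes of the entries of $A$ depend on $\s$ or $B$, so only queries to entries of $B$ carry information. Flipping $s_j$ changes each $\mu_l$ to a value $\mu_l'$ with $|\mu_l-\mu_l'|=2\theta/d$. The Kullback--Leibler divergence between the two laws of one entry is at most their $\chi^2$-divergence,
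\[
\frac{(\mu_l-\mu_l')^2}{1-(\mu_l')^2}\le\frac{5\theta^2}{d^2}.
\]
By the chain rule, the two laws of the transcript have divergence at most $5q\theta^2/d^2$. By Pinsker's inequality, their total variation distance is at most $\sqrt{5q/2}\,\theta/d$. Averaging over $j$ and the other signs gives $0.94\le\frac12+\frac12\sqrt{5q/2}\,\theta/d$. Therefore
\[
q=\Omega\left(\frac{d^2}{\theta^2}\right)=\Omega\left(\frac{d^2\lambda^2}{\tau^2\epsilon^2}\right)=\Omega\left(\frac{\alpha\kappa_F^4\kappa^2}{\epsilon^2}\right).\qedhere
\]
\end{proof}

The choice $d=\lambda=1$ and $\tau=\epsilon$ gives the counterexample to (\ref{eq:SM}) described in the introduction.

\begin{thebibliography}{99}

\bibitem{CHKO} S.~Chakrabarti, D.~Herman, J.~L. Kim, and G.~Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. 2026. {\tt arXiv:2610.42069}.

\bibitem{CGJ} S.~Chakraborty, A.~Gily\'en, and S.~Jeffery. The power of block-encoded matrix powers: improved regression techniques via faster Hamiltonian simulation. In {\em ICALP}, 2019. {\tt arXiv:1804.01973}.

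\bibitem{Chen} T.~Chen, J.~L. Kim, A.~Ray, S.~Chakrabarti, D.~Herman, and N.~Kumar. A simple analysis of a quantum-inspired algorithm for solving low-rank linear systems. 2025. {\tt arXiv:2508.13108}.

\bibitem{CCHLW} N.~Chepurko, K.~L. Clarkson, L.~Horesh, H.~Lin, and D.~P. Woodruff. Quantum-inspired algorithms from randomized numerical linear algebra. In {\em ICML}, 2022. {\tt arXiv:2011.04125}.

\bibitem{DMM} P.~Drineas, M.~W. Mahoney, and S.~Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. In {\em SODA}, 2006.

\bibitem{FKV} A.~Frieze, R.~Kannan, and S.~Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. {\em J. ACM}, 51(6):1025--1041, 2004.

\bibitem{Gao} J.~Gao. Quantum union bounds for sequential projective measurements. {\em Phys. Rev. A}, 92(5):052331, 2015.

\bibitem{GL} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. {\em SIAM J. Optim.}, 23(4):2341--2368, 2013.

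\bibitem{GST} A.~Gily\'en, Z.~Song, and E.~Tang. An improved quantum-inspired algorithm for linear regression. {\em Quantum}, 6:754, 2022. {\tt arXiv:2009.07268}.

\bibitem{OV} R.~O'Donnell and R.~Venkateswaran. The quantum union bound made easy. In {\em SOSA}, 2022. {\tt arXiv:2103.07827}.

\bibitem{RSS} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. In {\em ICML}, 2012.

\bibitem{SM} C.~Shao and A.~Montanaro. Faster quantum-inspired algorithms for solving linear systems. 2021. {\tt arXiv:2103.10309}. Bounds and numbering refer to the 2023 revision.

\bibitem{SV} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. {\em J. Fourier Anal. Appl.}, 15(2):262--278, 2009.

\bibitem{Tang} E.~Tang. A quantum-inspired classical algorithm for recommendation systems. In {\em STOC}, 2019. {\tt arXiv:1807.04271}.

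\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. {\em Found. Comput. Math.}, 12(4):389--434, 2012.

\bibitem{Tsybakov} A.~B. Tsybakov. {\em Introduction to Nonparametric Estimation}, Chapter 2. Springer, 2009.

\bibitem{ZF} A.~Zouzias and N.~M. Freris. Randomized extended Kaczmarz for solving least squares. {\em SIAM J. Matrix Anal. Appl.}, 34(2):773--793, 2013. {\tt arXiv:1205.5770}.

\end{thebibliography}

\end{document}
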